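# THE PRICE OF DISCARDING BIN COUNTS UNDER RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

**Summary**

The binned convolution estimator of Kneip and Engel replaces a regression sample by its averages over $L$ equal bins and ignores how many observations each bin contains. We determine how well any estimator can do with these averages alone. The errors are standard normal, the regression function lies in a Hölder ball of order $\beta\ge1$, squared error is integrated against the design density, and the worst case is taken over a class of design densities. The minimax risk is found for every $L$: up to constants over all densities, and up to a logarithmic factor over densities bounded by a given $M\ge2$.

Over all densities, the best choice of $L$ gives the exact order $n^{-8\beta/(9\beta+3)}$. For $\beta=2$ this is $n^{-16/21}$, against $n^{-4/5}$ when the counts are kept and $n^{-2/3}$ for linear smoothers of the averages. For a fixed finite $M$ there is a threshold at $\beta=3/2$. Below it, the counts do not affect the rate. Above it, the usual rate is attainable if and only if the number of bins is at least of order $n$.

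*Key words and phrases:* binning; random design; minimax lower bound; unknown variances; normal scale mixtures

*AMS 2020 Subject Classification:* Primary 62G08, Secondary 62C20

*Short title:* Discarding Bin Counts

## 1 Introduction

A random design inflates the variance of the Gasser–Müller estimator and adds a design dependent term to the bias of the Nadaraya–Watson estimator; see Chu and Marron (1991). Kneip and Engel (1994) avoid both defects by averaging the responses within bins and smoothing the averages as if they came from an equidistant design. For a fixed smooth design density that is bounded away from zero, their binned convolution estimator (BCE) has the asymptotic bias and variance of the local linear estimator. For the uniform design they recommend a number of bins of order $n^{7/15}$. Related devices were studied by Herrmann (1996) and by Hall, Park and Turlach (1998).

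The binned methods of Härdle and Scott (1992) and Fan and Marron (1994) use the number of observations in each bin. The BCE discards it. With the counts, least squares attains the rate $n^{-4/5}$ of Stone (1982) for two derivatives uniformly over all designs, provided the error is weighted by the design density. Distribution-free results of this type are standard; see Györfi et al. (2002). We ask whether the BCE can be improved to share this property, by a better bin size or by replacing its smoothing step with an arbitrary nonlinear procedure.

It cannot, and we determine the size of the loss. Without the counts, a few precise averages can be hidden among many imprecise ones. They then add little information, although their bins carry much of the weight in the loss.

The closest earlier work concerns estimation of a common mean from normal observations with unknown, unequal variances (Chierichetti et al., 1 observation per variance; 2014). Liang and Yuan (2020) proved lower bounds by mixing two variances and found a transition when the fourth root of the sample size is the number of precise observations. Compton and Valiant (2024) matched these bounds up to logarithms by combining global and local balance tests. Han, Shetty and Shkrob (2026) give an empirical Bayes treatment, and Compton and Schramm (2026) consider linear regression.

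We borrow the mixture of two variances and the pairing of two tests. The results just cited concern a finite-dimensional parameter, under a loss that does not involve the variances. In our problem a single unknown design produces the variances, weights the loss, and interacts with the bin size and the smoothness of the curve. To our knowledge the minimax risk of this problem has not been determined before.

Section 2 describes the model and two benchmarks. Section 3 defines a multiscale estimator and states the main theorem. Section 4 draws the consequences for the number of bins. Proofs are in the Appendix.

## 2 Estimation from Binned Data

Let $(X_i,Y_i)$, $i=1,\dots,n$, be i.i.d. with $Y_i=m(X_i)+\epsilon_i$. Fix $\beta\ge1$ and put $r=\lceil\beta\rceil-1$ and $\gamma=2\beta/(2\beta+1)$.

**Assumptions**

(A 1). The errors are standard normal and independent of the design.

(A 2). The function $m$ is $r$ times differentiable, and for all $x,y\in[0,1]$
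$$|m(x)|\le1,\qquad |m(x)-m(y)|\le|x-y|,\qquad |m^{(r)}(x)-m^{(r)}(y)|\le|x-y|^{\beta-r}.$$

(A 3). The $X_i$ have an unknown density $f\le M$ on $[0,1)$, where $2\le M\le\infty$. The value $M=\infty$ admits all densities.

For $k=1,\dots,L$ the bin $B_k=[(k-1)/L,k/L)$ has centre $t_k$ and contains $n_k$ design points. Let $\tilde Y_k$ be the average of their responses. An empty bin is reported as empty, and in formulas we then set $\tilde Y_k=0$. We study
$$R(n,L,M)=\inf_{\hat m}\ \sup_{m,f}\ \mathrm E\int_0^1(\hat m(x)-m(x))^2f(x)\,dx. \tag{2.1}$$
The supremum is over (A 2) and (A 3). The infimum is over all measurable functions of the averages and of the list of empty bins. Since the loss is convex, allowing randomized estimators does not change (2.1).

Let $R_{\rm count}$ be the same quantity when the estimator may also use the counts. Let $R_{\rm lin}$ be the same quantity for linear smoothers $\hat m(x)=\sum_kw_k(x)\tilde Y_k$ whose weights depend on the data only through the list of empty bins. The BCE is such a smoother for every kernel and every nonrandom bandwidth.

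Throughout, $c,C,n_0$ are positive constants depending only on $\beta$, and their values may change between occurrences. The sign $\asymp$ denotes two-sided bounds with such constants.

**Proposition 1** *Assume (A 1)–(A 3) and $n\ge n_0$.*

(a). *For all $L$ and $M$, $R_{\rm count}\asymp L^{-2}+n^{-\gamma}$.*

(b). *For $L\le(n/\log n)^{1/2}$ and all $M$, $R_{\rm lin}\asymp L^{-2}+L/n$. For $M=\infty$, $\inf_{L\ge1}R_{\rm lin}\asymp n^{-2/3}$.*

Part (a) is a standard fact. Part (b) says that in the stated range of $L$ no linear smoothing step improves the worst case rate of the regressogram.

## 3 Minimax Risk without the Counts

Our estimator compares local polynomials by tests that do not need the variances. Given $\kappa\ge1$ and $\tau>0$, call a finite family of numbers $(Z_k)$ *$(\kappa,\tau)$-positive* if
$$\sum_k\psi(Z_k)>\Big(2\kappa\sum_k\psi(Z_k)^2\Big)^{1/2} \tag{3.1}$$
holds for at least one of the functions $\psi(z)=\operatorname{sign}z$ and $\psi(z)=\tau z/(\tau^2+z^2)$.

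Fix an integer $J\ge0$ with $2^{-J\beta}\ge1/L$, and let $Q=18\cdot2^\beta$. For $0\le j\le J$ put
$$h_j=2^{-j},\qquad \eta_j=h_j^\beta,\qquad d_j=J-j+1,$$
$$\kappa_j=3\beta d_j,\qquad \Lambda_j=2Mn/L+\kappa_j,\qquad \tau_j=\max\{\eta_j,\Lambda_j^{-1/2}\}.$$
A *window of level $j$* is the set of bins whose centres lie in one interval $[(i-1)h_j,ih_j)$.

**Definition 1**

*Step 1: Splitting the bins.* Give each bin a colour, red or blue with equal probability, and a label $j\in\{0,\dots,J\}$ with probability proportional to $d_j^{-2}$. All these choices are independent. Steps 2 and 3 define the estimate on the red bins. They are then repeated with the colours exchanged.

*Step 2: Refining pilot values.* Initially every bin is active and has pilot value $u_k=0$. For $j=0,\dots,J$, treat each window of level $j$ with a nonempty set $A$ of active bins as follows.

(i) Consider the vectors $(p(t_k))_{k\in A}$, where $p$ is a polynomial of degree at most $r$ and $\max_{k\in A}|p(t_k)-u_k|\le(Q+1)\eta_j$. By a fixed rule, select a maximal subset whose members are more than $\eta_j$ apart in the maximum norm. These are the *candidates*.

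(ii) For candidates $v,v'$ let $D(v,v')=\{k\in A:|v_k-v_k'|>8\eta_j\}$. For the nonempty blue bins with label $j$ in $D(v,v')$, form
$$Z_k=\operatorname{sign}(v_k'-v_k)\Big(\tilde Y_k-\frac{v_k+v_k'}2\Big).$$
If this family is $(\kappa_j,\tau_j)$-positive, then $v'$ *eliminates* $v$. A candidate *survives* if no candidate eliminates it.

(iii) Freeze the bins of $A$ at which two survivors differ by more than $16\eta_j$. If there is no survivor, freeze all of $A$. Frozen bins become inactive and keep their pilot values. The other bins of $A$ receive the pilot values $u_k=v_k$, where $v$ is the first survivor in a fixed ordering.

*Step 3: Output.* On a red bin frozen at level $j$, let $\hat m$ be the point of $[u_k-Q\eta_j,u_k+Q\eta_j]$ nearest to $\tilde Y_k$. On a red bin that was never frozen, let $\hat m$ be its last pilot value.

Estimation by tests between the points of a net goes back to Le Cam (1973) and Birgé (1983). Step 3 is a limited translation rule in the spirit of Efron and Morris (1971). It lets a precise average correct the estimate on its own bin when the other bins leave the curve undetermined.

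To state the result, define for $0<h\le1$
$$\Gamma(h)=\min\Big\{Lh,\ h^{-2\beta},\ Mnh^{2\beta+1},\ \frac{Mn}L\Big\}^{1/4} \tag{3.2}$$
and
$$\Psi=L^{-2}+n^{-\gamma}+\sup_{0<h\le1}\min\Big\{h^{2\beta},\frac{\Gamma(h)}{nh}\Big\}. \tag{3.3}$$

**Theorem 1** *Assume (A 1)–(A 3). For all $n\ge n_0$, $L\ge1$ and $2\le M\le\infty$:*

(a). $R(n,L,M)\ge c\,\Psi$.

(b). *If $M=\infty$ or $\beta<3/2$, then $R(n,L,M)\le C\,\Psi$. In the remaining cases, $R(n,L,M)\le C\,\Psi(\log n)^5$.*

In the classical theory an interval of length $h$ costs a bounded number of degrees of freedom, which produces the variance term $1/(nh)$. Formula (3.3) says that without the counts it can cost $\Gamma(h)$ of them.

The theorem is unchanged if $f$ is required to be positive and infinitely differentiable. Indeed, an estimator may be truncated to $[-1,1]$. Its risk is then the expectation of a bounded function of $n+1$ observations, and so is continuous in $f$ for the $L_1$ distance. Positive smooth densities bounded by $M$ are dense in the class (A 3). Thus the least favourable designs can be taken to satisfy the qualitative conditions of Kneip and Engel. There is no conflict with their theorem, in which $f$ stays fixed as $n$ grows.

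## 4 Choice of the Number of Bins

**Corollary 1** *Under (A 1)–(A 3) with $M=\infty$, for $n\ge n_0$ and all $L$,*
$$R(n,L,\infty)\asymp L^{-2}+\min\Big\{\Big(\frac{L^{1/4}}n\Big)^{8\beta/(8\beta+3)},\ n^{-4\beta/(5\beta+2)}\Big\}.$$
*Consequently*
$$\inf_{L\ge1}R(n,L,\infty)\asymp n^{-8\beta/(9\beta+3)},$$
*and this order is attained for $L\asymp n^{4\beta/(9\beta+3)}$.*

For every $\beta>1$ this rate is slower than $n^{-\gamma}$ by a power of $n$. Its exponent stays below $8/9$ however smooth the curve is. A fixed bound on the density removes the loss only for low smoothness.

**Corollary 2** *Assume (A 1)–(A 3) with a fixed $M\in[2,\infty)$, and let $L=L_n$.*

(a). *If $1\le\beta<3/2$, then $R(n,L,M)$ is of the exact order $L^{-2}+n^{-\gamma}$, as it is with the counts.*

(b). *If $\beta>3/2$, then $R(n,L,M)=O(n^{-\gamma})$ if and only if $\liminf L_n/n>0$.*

In case (b), the usual rate is therefore incompatible with reducing the data by more than a constant factor.

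For $\beta=2$ and $M=2$ the loss is easy to display. Let $n^{1/5}\le L\le n$. The function $\Gamma(h)/h$ increases while the third entry of (3.2) is the smallest, and decreases afterwards. The change occurs at $h\asymp\min\{(L/n)^{1/4},L^{-1/5}\}$. Hence
$$\Psi\asymp L^{-2}+n^{-4/5}\min\{(L^5/n)^{1/80},(n/L)^{1/20}\}.$$
The table collects the minimax rates for $\beta=2$. Its last two columns use the number of bins recommended for the BCE.

| Estimators | All densities, best $L$ | All densities, $L\asymp n^{7/15}$ | $f\le2$, $L\asymp n^{7/15}$ |
|---|---|---|---|
| Linear in the averages | $n^{-2/3}$ | $n^{-8/15}$ | $n^{-8/15}$ |
| Arbitrary functions of the averages | $n^{-16/21}$ | $n^{-212/285}$ | $n^{-47/60}$ |
| Functions of averages and counts | $n^{-4/5}$ | $n^{-4/5}$ | $n^{-4/5}$ |

All entries are exact orders except $n^{-47/60}$, where our upper bound has the additional factor $(\log n)^5$. We have not closed this logarithmic gap for finite $M$ and $\beta\ge3/2$. In particular, the boundary case $\beta=3/2$ of Corollary 2 is settled only up to that factor.

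## Appendix

The lower bound rests on the following fact. Multiplying the expected counts by $g^4$ in a hidden fraction $g^{-3}$ of the bins multiplies the sample size by about $g$, but the Fisher information only by a constant.

Let $\phi_j$ be the $N(0,1/j)$ density, and write $I(q)=\int q'^2/q$. For a Poisson variable $N$ with mean $\lambda$ put $q_\lambda=\sum_{j\ge1}P(N=j)\phi_j$.

**Lemma 1** *If $\lambda\ge1$ and $g\ge2$, then $I(q_\lambda)\le\lambda$ and*
$$I\big((1-g^{-3})q_\lambda+g^{-3}q_{g^4\lambda}\big)\le C\lambda .$$

**Proof of Lemma 1**

By the Cauchy–Schwarz inequality, $q_\lambda'(y)^2/q_\lambda(y)\le\sum_jP(N=j)j^2y^2\phi_j(y)$ and $q_\lambda'^2\le\sum_jP(N=j)\phi_j'^2$. Therefore
$$I(q_\lambda)\le\lambda,\qquad \int y^2\frac{q_\lambda'^2}{q_\lambda}\le3,\qquad \int q_\lambda'^2\le C\,\mathrm EN^{3/2}\le C\lambda^{3/2}. \tag{5.1}$$
The Paley–Zygmund and Markov inequalities give $P(\lambda/2\le N\le32\lambda)\ge1/8-1/32$. Hence $q_\lambda(y)\ge c\lambda^{1/2}$ for $|y|\le\lambda^{-1/2}$.

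Let $q$ be the mixture in the lemma and $\bar q=q_{g^4\lambda}$. Then $I(q)\le2\lambda+2g^{-6}\int\bar q'^2/q$. For $|y|\le\lambda^{-1/2}$ use $q\ge c\lambda^{1/2}$. Elsewhere use $q\ge g^{-3}\bar q$ and $1\le\lambda y^2$. Applying (5.1) to $\bar q$ gives
$$I(q)\le2\lambda+Cg^{-6}(g^4\lambda)^{3/2}\lambda^{-1/2}+6g^{-3}\lambda\le C\lambda.\qquad\square$$

**Proof of Theorem 1 (a)**

*The first two terms.* Let $f_0$ equal $4/3$ on the left three quarters of each bin, and let $f_1$ equal $4/3$ on the right three quarters. Both vanish elsewhere. Put $m_0(x)=x$ and $m_1(x)=x-1/(4L)$. The bin index and the response have the same joint law under $(m_0,f_0)$ and $(m_1,f_1)$. The common support has mass $2/3$, so the two risks of any estimator add up to at least $\frac23\cdot\frac12(4L)^{-2}$. Thus $R\ge cL^{-2}$.

The bound $R\ge cn^{-\gamma}$ is the classical lower bound for the uniform design and the complete sample (Stone, 1982; Györfi et al., 2002, Theorem 3.2). Its proof uses sums of small disjoint bumps, which satisfy (A 2). Both bounds also hold for $R_{\rm count}$.

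*Parameters for the third term.* Fix $h$ and put $G=\min\{\Gamma(h),nh^{2\beta+1}\}$. We must show that $R\ge cG/(nh)$, and may assume $G/(nh)>4n^{-\gamma}$. Then $G>4$, because $\min\{4/(nh),h^{2\beta}\}\le4n^{-\gamma}$. Since $G\le h^{-\beta/2}$, we also have
$$h^{-1-\beta/2}\ge n^{1/(2\beta+1)}. \tag{5.2}$$
Define
$$g=G/2,\quad \ell_*=\min\{Lh,h^{-2\beta}\},\quad \ell=\lfloor\ell_*/4\rfloor,\quad \lambda=h^{-2\beta}/\ell_*,\quad W=\lfloor1/(4h)\rfloor,\quad s=\ell g^{-3}.$$
We have $\ell_*\ge G^4>256$, so $\ell\ge\ell_*/8$ and $s\ge1$. By (5.2), $W\ge1/(8h)\ge n^c$ for $n\ge n_0$. Moreover $\lambda=\max\{1,1/(Lh^{2\beta+1})\}$, and the last two entries of (3.2) give
$$g^4\lambda\le\frac{Mn}{16L}. \tag{5.3}$$

*The prior.* Consider the intervals $[(w-1)h,wh)$, $w=1,\dots,W$. The middle half of each contains at least $Lh/2-2\ge\ell$ whole bins. Select $\ell$ of them and call these the $w$th group. Let $\varphi$ be a smooth function supported in $(0,1)$ and equal to one on $[1/4,3/4]$. Put
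$$m_\theta(x)=\delta\sum_{w=1}^W\theta_w\varphi(x/h-w+1),\qquad \delta=c_0h^\beta,$$
where the $\theta_w$ are independent and uniform on $\{0,1\}$. For small $c_0=c_0(\beta)$ every $m_\theta$ satisfies (A 2). It equals $\delta\theta_w$ on the $w$th group.

For the moment let the design be a Poisson process, with intensity constant on each bin. Each selected bin is independently *heavy* with probability $g^{-3}$. Its expected count is $g^4\lambda$ if it is heavy and $\lambda$ otherwise. The bins contained in $[1/4,1)$ share equally an expected count $\lambda_0$, drawn independently and uniformly from $[n/4,2n]$. These bins have total length at least $1/2$, and $m_\theta$ vanishes on them. All other bins have intensity zero.

*One group.* Suppose a guess $\hat\theta_k\in\{0,1\}$ is made for each selected bin. Let $V_w$ be the number of heavy bins in group $w$ with $\hat\theta_k\ne\theta_w$. First suppose that the guesses in this group depend only on its own data $\mathcal D_w$, that is, its averages and its list of empty bins.

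Given $\theta_w$ and the event that bin $k$ is heavy, the reports from the bins are independent. The probability that a bin is empty does not depend on $\theta_w$. We use the inequality
$$\int\big(\sqrt{q(y-\delta)}-\sqrt{q(y)}\big)^2dy\le\delta^2I(q)/4,$$
the subadditivity of squared Hellinger distance over products, and Lemma 1. The squared Hellinger distance between the laws of $\mathcal D_w$ for $\theta_w=0$ and $\theta_w=1$, given that $k$ is heavy, is then at most
$$C\delta^2(g^4\lambda+\ell\lambda)\le C\delta^2\ell_*\lambda=Cc_0^2 .$$
Choose $c_0$ so small that the total variation distance is at most $1/2$. Then $P(\hat\theta_k\ne\theta_w\mid k\text{ heavy})\ge1/4$, and so $\mathrm EV_w\ge s/4$.

The number of heavy bins is binomial with mean $s\ge1$, so $\mathrm EV_w^2\le2s^2$. From $e^{-x}\le1-x+x^2/2$ for $x\ge0$ we obtain
$$\mathrm E\exp(-V_w/(8s))\le1-1/64. \tag{5.4}$$

*All groups.* Let $\chi(\mathcal D_w)$ be the maximum of $\mathrm E[\exp(-V_w/(8s))\mid\mathcal D_w]$ over the finitely many vectors of guesses. Applying (5.4) to the maximizing rule gives $\mathrm E\chi(\mathcal D_w)\le1-1/64$.

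Now let the guesses depend on the data from all bins. The groups, together with their hidden variables, are independent of one another and of the remaining bins. Conditioning on all the data therefore gives
$$\mathrm E\exp\Big(-\sum_w\frac{V_w}{8s}\Big)\le\mathrm E\prod_w\chi(\mathcal D_w)\le e^{-W/64}.$$
By Markov's inequality,
$$P\Big(\sum_wV_w\le sW/16\Big)\le e^{-W/128}. \tag{5.5}$$

*Return to sample size $n$.* Let $S$ be the total intensity of the selected bins and $N$ their total count. Let $N_0$ be the count in $[1/4,1)$. Since $G\le nh^{2\beta+1}$,
$$\mathrm ES=\mathrm EN\le W\ell\lambda(1+g)\le\frac{G}{16h^{2\beta+1}}\le\frac n{16}.$$
Thus $P(S\le n/2,\ N\le n/2)\ge3/4$. For integers $n/2\le j\le n$ and $n\ge n_0$,
$$P(N_0=j)=\frac4{7n}\int_{n/4}^{2n}\frac{e^{-t}t^j}{j!}\,dt\ge\frac2{7n},$$
by Chebyshev's inequality for the gamma distribution. As $N_0$ is independent of $(S,N)$, the event $\mathcal E=\{S\le n/2,\ N+N_0=n\}$ has probability at least $1/(5n)$.

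Given $\mathcal E$ and the parameters, the observations form an i.i.d. sample of size $n$. Its design density is the intensity divided by $S+\lambda_0\in[n/4,5n/2]$. This density is at most $M$ on the selected bins, by (5.3), and at most $2$ elsewhere. Conditioning on $\mathcal E$ therefore defines a prior for the problem (2.1).

Take any estimator with values in $[-1,1]$, extended arbitrarily to data that cannot arise from $n$ observations. Let $\hat\theta_k$ indicate whether its mean over $B_k$ exceeds $\delta/2$. By Jensen's inequality, on $\mathcal E$ each heavy bin with a wrong guess contributes at least $(\delta^2/4)\cdot2g^4\lambda/(5n)$ to the loss. By (5.5), the conditional probability of $\sum_wV_w\le sW/16$ given $\mathcal E$ is at most $5ne^{-W/128}\le1/2$ for $n\ge n_0$. The Bayes risk is thus at least
$$c\,\frac{\delta^2g^4\lambda sW}n=c\,\frac{\delta^2g\lambda\ell W}n\ge c'\frac G{nh},$$
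where $c'>0$ depends only on $\beta$. $\square$

The upper bound requires the level and the power of the test (3.1).

**Lemma 2** *Let $0<\eta\le\tau\le1$, $\kappa\ge1$ and $0<\rho\le1$. For $k$ in a finite set $D$ let $Z_k\sim N(\nu_k,1/n_k)$ be independent, with $n_k\ge1$. Retain each $k$ independently with probability $\rho$. Let $\alpha$ be the probability that the retained family is not $(\kappa,\tau)$-positive.*

(a). *If all $\nu_k\le0$, then $\alpha\ge1-2e^{-\kappa}$.*

(b). *If all $\nu_k\in[\eta,(Q+4)\eta]$, then*
$$\alpha\,\eta^2\sum_{k\in D}\min\{n_k,\tau^{-2}\}\le C\,\frac\kappa\rho\Big[\frac{\eta^2}{\tau^2}\min\{|D|,\eta^{-2}\}\Big]^{1/4}.$$

**Proof of Lemma 2**

Given the absolute values, the signs of the $Z_k$ are independent with means $\tanh(\nu_kn_k|Z_k|)$. Both functions $\psi$ are odd, and nonnegative on $[0,\infty)$. Hoeffding's inequality, applied conditionally to each of them, proves (a).

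For (b) we may assume that $D$ is nonempty. Put $\omega=\eta/\tau\le1$ and $a_k=\min\{1,\tau\sqrt{n_k}\}$. With $\psi_0(y)=y/(1+y^2)$, we claim that
$$\mathrm E\operatorname{sign}Z_k\ge c\omega a_k,\qquad \mathrm E\psi_0(Z_k/\tau)\ge c\omega a_k^2,\qquad \mathrm E\psi_0(Z_k/\tau)^2\le Ca_k. \tag{5.6}$$
Write $y=Z_k/\tau=\nu+\sigma\xi$ with $\xi$ standard normal. Then $\omega\le\nu\le Q+4$ and $a_k=\min\{1,1/\sigma\}$. The first claim follows from $\mathrm E\operatorname{sign}y=P(|\xi|\le\nu/\sigma)$. The third holds because $\psi_0^2$ is bounded and integrable, and the density of $y$ is at most $1/\sigma$.

For the second claim, use
$$\mathrm E\psi_0(y)=\mathrm E\big[\psi_0(|y|)\tanh(\nu|y|/\sigma^2)\big],$$
where the integrand is nonnegative. On $\{1\le\xi\le2\}$ we have $\psi_0(y)\ge ca_k^2\max\{\nu,\sigma\}$ and $\tanh(\nu y/\sigma^2)\ge c\min\{1,\nu/\sigma\}$. The product is at least $c\nu a_k^2$. This proves (5.6).

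For either choice of $\psi$, let $T$ and $U$ be the sums of $\psi(Z_k)$ and of $\psi(Z_k)^2$ over the retained indices. Since $\operatorname{Var}T\le\mathrm EU$, the inequalities of Chebyshev and Markov give
$$\alpha\le P(T\le\mathrm ET/2)+P\big(2\kappa U\ge(\mathrm ET)^2/4\big)\le12\kappa\,\mathrm EU/(\mathrm ET)^2.$$
Put $S_1=\sum_Da_k$ and $S_2=\sum_Da_k^2$. With $b=C\kappa/\rho\ge1$, (5.6) yields
$$\alpha\le\frac{b|D|}{(\omega S_1)^2},\qquad \alpha\le\frac{bS_1}{(\omega S_2)^2}. \tag{5.7}$$
The first inequality implies $\alpha\omega S_1\le(b|D|)^{1/2}$. Since $a_k\ge\tau$, it also implies $\alpha\omega S_1\le b/\eta$. The second inequality now gives
$$(\alpha\omega^2S_2)^2\le b\omega\cdot\alpha\omega S_1\le b^2\omega\min\{|D|,\eta^{-2}\}^{1/2}.$$
Finally, $\omega^2S_2=\eta^2\sum_D\min\{n_k,\tau^{-2}\}$. $\square$

**Lemma 3** *Under (A 1)–(A 3), for every $J\ge0$ with $2^{-J\beta}\ge1/L$, the estimator of Definition 1 satisfies*
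$$\mathrm E\int(\hat m-m)^2f\le Ch_J^{2\beta}+C\sum_{j=0}^Jd_j^4\,\frac{1+\Gamma(h_j)}{nh_j}.$$

**Proof of Lemma 3**

By symmetry it suffices to treat the red bins. Write $m_k=m(t_k)$. Given the design, a nonempty bin has $\tilde Y_k\sim N(\mu_k,1/n_k)$ with $|\mu_k-m_k|\le1/L\le\eta_J$. By comparison of volumes in dimension at most $r+1$, a window has at most $(4Q+5)^{r+1}$ candidates.

*Conditioning.* At level $j$, call a bin *used* if it is blue and its label is less than $j$. Let $\mathcal G_j$ be generated by the design and by the identities, labels and averages of the used bins. The active sets, pilot values and candidates entering level $j$ are $\mathcal G_j$-measurable. Given $\mathcal G_j$, each unused bin is independently blue with label $j$, with a common probability $\rho_j\ge1/(4d_j^2)$. The averages of the nonempty unused bins are still independent normal variables, independent of this selection. Lemma 2 therefore applies conditionally.

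*Sound windows.* Call a window of level $j$ *sound* if, on entering that level, $|u_k-m_k|\le Q\eta_j$ for all its active bins. The window of level zero is sound.

In a sound window, a Taylor polynomial approximates $m$ within $\eta_j$ and is among the polynomials considered in Step 2(i). Hence some candidate $v^*$, which we choose $\mathcal G_j$-measurably, satisfies $|v_k^*-m_k|\le2\eta_j$ on $A$. In particular $|v_k^*-\mu_k|\le3\eta_j$ for the nonempty bins of $A$. The means of the variables $Z_k$ in Step 2(ii) are therefore nonpositive if $v=v^*$. They lie in $[\eta_j,(Q+4)\eta_j]$ if $v'=v^*$.

Say that a sound window *fails* if $v^*$ is eliminated. By Lemma 2(a), this has conditional probability at most $Ce^{-\kappa_j}$. If the window does not fail, the updated pilot values have errors at most $18\eta_j=Q2^{-\beta}\eta_j$. Its two subwindows are then sound.

*The error on one bin.* Follow a red bin $k$ through its windows, up to the first level $j$ at which its window fails or the bin is frozen. There are three cases.

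1. There is no such level. The error $|\hat m(t_k)-m_k|$ is then at most $18\eta_J$.

2. The window fails at level $j$. At each level $i\ge j$ the pilot value moves by at most $(Q+1)\eta_i$, and Step 3 adds at most $Q\eta_j$. The error is at most $C\eta_j$.

3. The bin is frozen at level $j$ in a sound window that does not fail. Let $F_j$ be the set of red bins to which this case applies. The interval in Step 3 contains $m_k$, so the error is at most $\min\{2Q\eta_j,|\tilde Y_k-m_k|\}$.

Step 2 uses no data from red bins. In case 3 the mean squared error, given the design, colours, labels and blue averages, is therefore at most
$$C\min\{\eta_j^2,(n_k+1)^{-1}\}+L^{-2}.$$
This includes empty bins, since $|m_k|\le1$.

Let $(X_0,Y_0)$ be an additional independent observation, lying in bin $k_0$. The risk equals $\mathrm E(\hat m(X_0)-m(X_0))^2$. The choice of $\kappa_j$ gives
$$\sum_j\eta_j^2e^{-\kappa_j}\le C\eta_J^2. \tag{5.8}$$
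The contribution of the red bins to the risk is thus at most $C\eta_J^2+C\sum_jT_j$, where
$$T_j=\mathrm E\big[\mathbf 1\{k_0\in F_j\}\min\{\eta_j^2,(n_{k_0}+1)^{-1}\}\big].$$

*The frozen bins.* Let $n_k'$ and $F_j'$ be computed from all $n+1$ observations, with the same colours, labels and tuning constants. If $k_0$ is red, then $F_j'=F_j$. For finite $M$ we have $\mathrm E\exp(n_{k_0})\le\exp(2Mn/L)$, and so
$$P(n_{k_0}'>\Lambda_j)\le e^{1-\kappa_j}.$$
For $M=\infty$ this probability is zero. If $n'_k\le\Lambda_j$, then $\min\{n_k',\eta_j^{-2}\}=\min\{n_k',\tau_j^{-2}\}$. Exchangeability of the $n+1$ observations now gives
$$T_j\le\eta_j^2e^{1-\kappa_j}+\frac1{n+1}\,\mathrm E\sum_{k\in F_j'}\eta_j^2\min\{n_k',\tau_j^{-2}\}. \tag{5.9}$$

Work with the enlarged sample and condition on its $\mathcal G_j$. Every bin of $F_j'$ is unused. At such a bin two survivors differ by more than $16\eta_j$, so the bin belongs to $D(v,v^*)$ for some candidate $v$ that $v^*$ does not eliminate. For each $v$, apply Lemma 2(b) to the nonempty unused bins in $D(v,v^*)$.

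A window has at most $2Lh_j$ bins, because $Lh_j\ge L\eta_j\ge1$. Summing over its boundedly many candidates, a sound window contributes to the expectation in (5.9) at most
$$Cd_j^3\big[\min\{1,\Lambda_j\eta_j^2\}\,\min\{Lh_j,\eta_j^{-2}\}\big]^{1/4}.$$
If $Mn/L\ge1$, then $\Lambda_j\le Cd_jMn/L$, and the bracket is at most $Cd_j\Gamma(h_j)^4$. Otherwise the bracket is at most $\Lambda_j\le Cd_j$. There are $1/h_j$ windows of level $j$. Summing (5.9) over $j$ and using (5.8) proves the lemma. $\square$

**Proof of Theorem 1 (b)**

If $2\Psi>1$, the estimator zero suffices. Otherwise let $J$ be the largest integer with $h_J^{2\beta}\ge2\Psi$. Then
$$\eta_J\ge1/L,\qquad h_J^{2\beta}\le C\Psi,\qquad h_J\ge n^{-1/(2\beta+1)}.$$
In particular $J+1\le C\log n$, and $\sum_jd_j^4/(nh_j)\le C/(nh_J)\le C\Psi$.

For $j\le J$ we have $h_j^{2\beta}>\Psi$, so (3.3) forces $\Gamma(h_j)/(nh_j)\le\Psi$. Lemma 3 therefore gives $R\le C\Psi(\log n)^5$.

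For $t\ge1$ we have $\Gamma(th)\le t^a\Gamma(h)$, with $a=1/4$ if $M=\infty$ and $a=(2\beta+1)/4$ in general. If $M=\infty$ or $\beta<3/2$, we may thus take $a<1$, and
$$\sum_jd_j^4\frac{\Gamma(h_j)}{nh_j}\le\Psi\sum_{d\ge1}d^4\,2^{-(1-a)(d-1)}\le C\Psi.\qquad\square$$

**Proof of Corollary 1**

For $M=\infty$, the ratio $\Gamma(h)/(nh)$ is the minimum of the decreasing functions $L^{1/4}h^{-3/4}/n$ and $h^{-1-\beta/2}/n$. The increasing function $h^{2\beta}$ meets them at the heights $(L^{1/4}/n)^{8\beta/(8\beta+3)}$ and $n^{-4\beta/(5\beta+2)}$. The supremum in (3.3) is the smaller of these heights.

If $L\ge n^{1/(2\beta+1)}$, both heights are at least $n^{-\gamma}$. Otherwise $L^{-2}\ge n^{-\gamma}$. So the term $n^{-\gamma}$ can be omitted, which proves the first assertion.

The first height increases with $L$ and equals $L^{-2}$ at $L=n^{4\beta/(9\beta+3)}$. Their common value $n^{-8\beta/(9\beta+3)}$ is below the second height. This proves the rest. $\square$

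**Proof of Corollary 2**

Put $\bar h=n^{-1/(2\beta+1)}$ and $h=t\bar h$. For $t\le1$ we have $h^{2\beta}\le n^{-\gamma}$. For $t\ge1$ the third entry of (3.2) gives
$$\frac{\Gamma(h)}{nh}\le M^{1/4}\,t^{(2\beta-3)/4}\,n^{-\gamma}. \tag{5.10}$$
Together with Theorem 1 this proves (a).

For (b), suppose first that $\liminf L_n/n>0$. Then $\Gamma$ is bounded, and Lemma 3 with $h_J\asymp\bar h$ gives $R=O(n^{-\gamma})$.

Conversely, suppose that $R=O(n^{-\gamma})$ and that $L_n/n\to0$ along a subsequence. The term $L^{-2}$ in Theorem 1(a) shows that $L_n\bar h^\beta$ is bounded away from zero, so $L_n\bar h\to\infty$. For fixed $t\ge1$, the third entry of (3.2) equals $Mt^{2\beta+1}$, while the other three tend to infinity along the subsequence. Equality then eventually holds in (5.10). Theorem 1(a) gives $\limsup n^\gamma R\ge ct^{(2\beta-3)/4}$. Since $t$ is arbitrary and $\beta>3/2$, this is a contradiction. $\square$

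**Proof of Proposition 1**

The lower bound in (a) was obtained in the proof of Theorem 1(a). The upper bound is the usual argument for least squares over a net; compare Barron (1991).

The class (A 2) has an $\eta$-net in the supremum norm whose size has logarithm at most $C\eta^{-1/\beta}$ (Kolmogorov and Tikhomirov, 1959). Replace each member by the step function with the same values at the bin centres, and call the resulting set $\mathcal V$. Let $\hat v$ minimize $\sum_kn_k(\tilde Y_k-v(t_k))^2$ over $\mathcal V$. Equivalently, it minimizes
$$\zeta(v)=\sum_i\big[(Y_i-v(X_i))^2-(Y_i-m(X_i))^2\big].$$
Write $\|\cdot\|$ for the $L_2(f)$ norm. Since $|v-m|\le2$,
$$\mathrm Ee^{-\zeta(v)/4}=\big(\mathrm Ee^{-(v(X_1)-m(X_1))^2/8}\big)^n\le e^{-n\|v-m\|^2/16}.$$
Summing over $\mathcal V$ gives $\mathrm E\exp\{n\|\hat v-m\|^2/16-\zeta(\hat v)/4\}\le|\mathcal V|$. By Jensen's inequality,
$$\mathrm E\|\hat v-m\|^2\le4\min_{v\in\mathcal V}\|v-m\|^2+\frac{16\log|\mathcal V|}n\le4(\eta+L^{-1})^2+\frac{C\eta^{-1/\beta}}n .$$
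The choice $\eta=n^{-\gamma/2}$ proves (a).

For (b), the regressogram has risk at most $C(L^{-2}+L/n)$, because $\mathrm E(n_k+1)^{-1}\le1/((n+1)p_k)$ for a bin of probability $p_k>0$. We already know that $R_{\rm lin}\ge cL^{-2}$.

Now take $T\le\min\{L,(n/\log n)^{1/2}\}$ bins, and choose among them a uniformly random subset $H$ of size $\lceil T/2\rceil$. Give each of the other chosen bins probability $(\log n)/n$, and divide the remaining probability equally among the bins of $H$. For $n\ge n_0$ each bin of $H$ has probability between $1/(2T)$ and $2/T$. Let the density be constant on bins. It is at most $2$ when $T=L$. Take $m\equiv1$.

Each of the $T$ bins has $np_k\ge\log n$. By the binomial Chernoff bound, with probability at least $1-2T/n\ge1/2$ all of them satisfy $1\le n_k\le3np_k$. On this event the list of empty bins is fixed, so the weights $w_i(x)$ do not depend on $H$.

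For distinct chosen bins $k$ and $i$ we have $P(k\in H)\ge1/2$ and $P(k\in H,\ i\notin H)\ge1/4$. For $x\in B_k$, the average over $H$ of $f(x)\mathrm E(\hat m(x)-1)^2$ is therefore at least
$$\frac{cL}T\Big[\Big(1-\sum_iw_i(x)\Big)^2+\frac Tnw_k(x)^2+\sum_{i\ne k}\frac{w_i(x)^2}{\log n}\Big]\ge\frac{cL/T}{1+n/T+T\log n}.$$
The sums run over the chosen bins, and the last step is the Cauchy–Schwarz inequality. The denominator is at most $3n/T$. Integrating over the $T$ bins gives $R_{\rm lin}\ge cT/n$.

For $L\le(n/\log n)^{1/2}$ take $T=L$, which proves the first assertion. For larger $L$ and $M=\infty$ take $T=\lfloor(n/\log n)^{1/2}\rfloor$, which gives $R_{\rm lin}\ge cn^{-2/3}$. Since $\min_L(L^{-2}+L/n)\asymp n^{-2/3}$, attained for $L\asymp n^{1/3}$, the second assertion follows. $\square$
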